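\documentclass[11pt]{article}
\usepackage[authoryear,round]{natbib}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\bN}{\mathbb{N}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\First}{First}
\DeclareMathOperator{\Last}{Last}

\title{On the Sample Complexity of Noisy Recurrent Neural Networks:\\
A Short Proof by Rounding the Weights}
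\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fathollah Pour and Ashtiani proved that sigmoid recurrent networks with $w$
unbounded weights, run for $T$ steps with $\cN(0,\sigma^2)$ noise at every
neuron, can be PAC learned from $\widetilde O(w\log(T/\sigma))$ samples. We give
an elementary, self-contained proof of this theorem at full strength and with
explicit constants. The main step is to view a sigmoid neuron as a halfspace
with one extra random input. A halfspace can be rescaled freely, so its weights
can be rounded to a finite grid however large they are. The theorem then follows
from a telescoping sum and Hoeffding's inequality.
\end{abstract}

\section{Introduction}

A Recurrent Neural Network (RNN) classifies a sequence of length $T$ by applying
one feedforward network $T$ times, passing a state from each step to the next.
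Its number of weights, $w$, does not depend on $T$, but the number of samples
needed to learn it does. For sigmoid activations, \citet{koiran1998} showed that
the VC dimension can be $\Omega(wT)$, and \citet{pour2023} gave a corresponding
lower bound for the ramp loss. The main theorem of the latter paper says that
the dependence on $T$ becomes logarithmic once Gaussian noise of scale $\sigma$
is added before each layer.

\begin{theorem}[Informal version of Theorem~\ref{thm:main}]
Noisy sigmoid RNNs with $w$ weights of arbitrary magnitude can be PAC learned
under the ramp loss from $\widetilde O(w\log(T/\sigma))$ sequences of length $T$.
\end{theorem}

The difficulty is that the weights are unbounded, so an ordinary grid on the
parameters is infinite. The original proof, which is the only earlier one we
know of, deals with this by importing a total variation cover for a single noisy
layer \citep[Theorem~25]{pour2022}. That cover is obtained by approximating the
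input distribution with Gaussian mixtures through kernel density estimation,
building a cover in Wasserstein distance, and converting it to total variation.
Three further results carry the cover across layers, across time steps, and from
random functions to their means. Dudley's entropy integral and Rademacher
complexity then give the sample bound.

We replace this chain by an explicit rounding rule and two short lemmas. The
sigmoid is a distribution function, so a neuron with weight vector $v$ outputs
the probability of a halfspace with normal vector $(v,1)$, up to an additive
constant. \emph{Only the direction of $(v,1)$ matters, and the set of directions
is bounded.} We therefore scale $(v,1)$ until its largest entry has magnitude
$N$, and round it to integers. The first lemma shows that this barely changes
the neuron on a noisy input. Its proof bounds the probability that one real
random variable falls in one interval. The second lemma adds up these errors
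along a run of the network. What remains is a finite class, to which Hoeffding's
inequality applies. No other result is quoted in the proof.

The main saving is the first lemma, which removes the need for the imported
cover. The second condenses two ideas of \citet{pour2022,pour2023}: noise makes
errors add rather than multiply, and one approximating network can serve all $T$
steps. Rounding a halfspace with the help of anti-concentration is also a known
technique \citep{servedio2007}.

Sections~\ref{sec:prelim} and~\ref{sec:noisy} set up the model, and
Section~\ref{sec:main} states the theorem. Sections~\ref{sec:neuron}
and~\ref{sec:network} present the two lemmas. Section~\ref{sec:conclusion}
concludes, and Section~\ref{sec:related} traces the sources of the techniques.
The complete proof is in Appendix~\ref{app:proof}; the two standard facts that
it uses are in Appendix~\ref{app:facts}.

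\section{Preliminaries}\label{sec:prelim}

\subsection{Notations}

We write $[n]=\{1,\ldots,n\}$. For a vector $x$, $\Last(x)$ is its last
coordinate, $\First(x)$ is the vector of its other coordinates, and
$\lceil x\rceil$ is its coordinatewise ceiling. The activation function is
$\phi(t)=\frac{1}{1+e^{-t}}-\frac12$, and $\Phi$ applies $\phi$ to each
coordinate. Throughout, $p,q,w,T$ are positive integers, and input sequences
$U=(u^{(0)},\ldots,u^{(T-1)})$ lie in $\cU=[-1/2,1/2]^{p\times T}$.

\subsection{Feedforward networks}

\begin{definition}[Network with $w$ Weights]
A network is a tuple $W=(W_1,\ldots,W_k)$ of matrices
$W_i\in\bR^{p_{i-1}\times p_i}$, where $p_0=p+q-1$, $p_k=q$ and
$\sum_{i=1}^k p_{i-1}p_i=w$. The depth $k$ and the positive widths
$p_1,\ldots,p_{k-1}$ are otherwise arbitrary. Each column of $W_i$ is the weight
vector of a \emph{neuron} with \emph{fan-in} $p_{i-1}$.
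\end{definition}

The fan-ins of all the neurons sum to $w$. We assume that $p,q,w$ admit at least
one network.

\subsection{Agnostic learning with ramp loss}

Fix a margin $\gamma>0$. The ramp loss of $h:\cU\to\bR$ on an example
$(U,y)\in\cU\times\{-1,1\}$ is
\[
  l_\gamma(h,U,y)=\min\bigl\{1,\max\{0,\,1-y\,h(U)/\gamma\}\bigr\}.
\]
It takes values in $[0,1]$ and is $(1/\gamma)$-Lipschitz in $h(U)$. We write
$R_\cD(h)$ for its mean under a distribution $\cD$, and $R_S(h)$ for its average
over a sample $S$.

\begin{definition}[Sample Complexity]
For a class $\cH$, let $m_\cH(\epsilon,\delta)$ be the least $m$ for which some
learner achieves the following for every distribution $\cD$ on
$\cU\times\{-1,1\}$: given $m$ i.i.d.\ examples, with probability at least
$1-\delta$ it returns an $h$ with $R_\cD(h)\le\inf_{f\in\cH}R_\cD(f)+\epsilon$.
\end{definition}

\section{Noisy recurrent networks}\label{sec:noisy}

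A recurrent run feeds the first $q-1$ outputs of the network back as its state.
Fresh noise is added to the input of every layer at every step.

\begin{definition}[Noisy Recurrent Class]\label{def:run}
The run of a network $W$ on $U\in\cU$ starts from $x_k^{(-1)}=0$ and computes,
for $t=0,\ldots,T-1$ and $i\in[k]$,
\begin{equation}\label{eq:run}
  x_0^{(t)}=\bigl(\First(x_k^{(t-1)}),\,u^{(t)}\bigr),\qquad
  x_i^{(t)}=\Phi\Bigl(W_i^\top\bigl(x_{i-1}^{(t)}+z_{i-1}^{(t)}\bigr)\Bigr).
\end{equation}
All coordinates of the noise vectors $z_{i-1}^{(t)}$ are independent
$\cN(0,\sigma^2)$ variables. The \emph{final output} is $\Last(x_k^{(T-1)})$.
We denote its expectation by $h_W(U)$, and the class of all the functions $h_W$
by $\cH_w$.
\end{definition}

This is the class $\cH_w$ of \citet{pour2023}. Their definition also adds
centered noise to the final output, which does not affect the expectation. Note
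that every coordinate of every $x_i^{(t)}$ lies in $[-1/2,1/2]$.

\section{PAC learning noisy recurrent networks}\label{sec:main}

The following is the main theorem of \citet{pour2023}, with explicit constants.

\begin{theorem}[Main Result]\label{thm:main}
Let $\sigma,\epsilon,\delta\in(0,1)$ and
$N=\lceil 6wT/(\gamma\epsilon\sigma^2)\rceil$. Then
\begin{equation}\label{eq:main}
  m_{\cH_w}(\epsilon,\delta)\le
  \left\lceil\frac{8\bigl(w\ln(6N^2)+\ln(2/\delta)\bigr)}{\epsilon^2}\right\rceil .
\end{equation}
In particular, for a fixed margin $\gamma$,
\[
  m_{\cH_w}(\epsilon,\delta)
  =O\left(\frac{w\log\left(\frac{2wT}{\epsilon\sigma}\right)+\log(1/\delta)}{\epsilon^2}\right).
\]
\end{theorem}

The original statement also fixes $\gamma$. With $K=wT/(\epsilon\sigma)$, it has
$\log(K\log K)$ where we have $\log(2K)$, and the two are of the same order. As
in the original, neither the depth nor the magnitude of the weights is
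restricted, and any minimizer of the empirical loss over $\cH_w$ achieves the
bound. Our rounding preserves the architecture, so the same proof applies if the
depth or the widths are prescribed.

\section{Rounding a single neuron}\label{sec:neuron}

We round the weights of a neuron to fractions with a common denominator. Roughly,
the numerators record the direction of a large weight vector, and the denominator
records its length.

\begin{definition}[Rounding]\label{def:round}
Fix $N\in\bN$. For $v\in\bR^d$, let
\[
  \theta=\frac{N\,(v,1)}{\|(v,1)\|_\infty},\qquad
  (a,b)=\lceil\theta\rceil\in\{-N,\ldots,N\}^d\times[N],\qquad
  \hat v=\frac{a}{b}.
\]
Here $b\ge1$ because the last coordinate of $\theta$ is positive. The rounded
network $\widehat W$ is obtained from $W$ by replacing the weight vector $v$ of
each neuron by $\hat v$.
\end{definition}

The vectors $v$ and $\hat v$ can be arbitrarily far apart. On a noisy input,
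however, the two neurons are close (see Appendix~\ref{app:neuron} for the proof).

\begin{lemma}[Rounding Error of a Neuron]\label{lem:neuron}
Let $\sigma\in(0,1)$, $x\in[-1/2,1/2]^d$ and $X\sim\cN(x,\sigma^2I_d)$. For every
$v\in\bR^d$,
\[
  \bE\,\bigl|\phi(\ip{v}{X})-\phi(\ip{\hat v}{X})\bigr|\le\frac{d}{\sigma N}.
\]
\end{lemma}

\section{Rounding a recurrent network}\label{sec:network}

Without noise, later layers could amplify a small error at one neuron by an
arbitrary factor. With noise, the expected final output is a
$(1/\sigma)$-Lipschitz function of that neuron's value, whatever computation
follows. Rounding one neuron at one time step therefore costs at most
$d/(\sigma^2N)$. Summing these costs gives the next lemma (see
Appendix~\ref{app:network} for the proof).

\begin{lemma}[Rounding Error of a Recurrent Network]\label{lem:network}
Let $\sigma\in(0,1)$. For every network $W$ and every $U\in\cU$,
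\[
  \bigl|h_W(U)-h_{\widehat W}(U)\bigr|\le\frac{wT}{\sigma^2N}.
\]
\end{lemma}

There are at most $(6N^2)^w$ rounded networks, and a union bound over them gives
Theorem~\ref{thm:main} (Appendix~\ref{app:main}). The length $T$ affects only the
precision $N$, which is why it appears inside the logarithm.

\section{Conclusion and future work}\label{sec:conclusion}

A noisy sigmoid RNN is determined, up to error $\epsilon$ on all inputs, by
$O(\log(2wT/(\epsilon\sigma)))$ bits per weight, and Definition~\ref{def:round}
says which bits to keep. The theorem of \citet{pour2023} is then the usual sample
bound for a finite class. Our argument needs the activation to be a shifted
distribution function, so it does not address their question about unbounded
activations such as ReLU.

\section{More on related work}\label{sec:related}

The closest work is that of \citet{pour2022,pour2023}, discussed in the
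introduction. Lemma~\ref{lem:shift} below is the scalar fact behind their passage
from Wasserstein to total variation distance.

Each device that we use is known on its own. Writing a sigmoid as a threshold
with logistic noise is the latent variable form of the logit model
\citep[see, e.g.,][]{mcfadden1974}. \citet{servedio2007} and
\citet{diakonikolas2009} combine rounding with anti-concentration to approximate
Boolean halfspaces with small integer weights. \citet{block2023} use the fact
that, on smoothed inputs, halfspaces with nearby normalized parameters rarely
disagree, and they apply it to planning over many steps. Exchanging one component
at a time, as in the proof of Lemma~\ref{lem:network}, is the replacement (or
hybrid) argument that goes back to \citet{lindeberg1922}.

Unbounded weights have also been handled in other settings. \citet{makovoz1996}
and \citet{siegel2021} cover single sigmoidal neurons in $L^2$ of a bounded
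domain. \citet{vardi2020} approximate feedforward ReLU networks by networks with
polynomially bounded weights, under assumptions on the input distribution.
\citet{doronarad2026} use Cramer's rule to build a finite grid for an iterated
logistic generator with $d$ Boolean inputs; the logarithm of its size is roughly
quadratic in $d$ and logarithmic in the number of steps. Finally, the fact that
analog noise limits the power of recurrent networks was established by
\citet{maass1998} and \citet{maass1999}.

\appendix

\section{Two standard facts}\label{app:facts}

\begin{lemma}[\citealp{hoeffding1963}]\label{lem:hoeffding}
The average of $m$ i.i.d.\ random variables with values in $[0,1]$ differs from
its expectation by more than $\beta>0$ with probability at most $2e^{-2m\beta^2}$.
\end{lemma}

\begin{lemma}[Shifting a Gaussian]\label{lem:shift}
Let $\xi\sim\cN(0,\sigma^2)$ and let $F:\bR\to[-1/2,1/2]$ be Borel. Then
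$|\bE F(s+\xi)-\bE F(s'+\xi)|\le|s-s'|/\sigma$ for all $s,s'\in\bR$.
\end{lemma}

\begin{proof}
If $g$ is the density of $\xi$, the left side is at most
\[
  \frac12\int|g(t-s)-g(t-s')|\,dt
  \le\frac{|s-s'|}{2}\int|g'(t)|\,dt
  =|s-s'|\,g(0)\le\frac{|s-s'|}{\sigma}.\qedhere
\]
\end{proof}

\section{Proof of the main result}\label{app:proof}

\subsection{Proof of Lemma~\ref{lem:neuron}}\label{app:neuron}

\begin{proof}
Let $L$ be a standard logistic variable independent of $X$, so that
$\bP[t+L>0]=\phi(t)+\frac12$ for all $t$. Its density is at most $\frac14$, and
$\bE|L|=2\ln2$. Since $\sigma<1$, the vector $Y=(X,L)\in\bR^{d+1}$ has
independent coordinates, each with density at most $1/(2\sigma)$ and with
$\bE|Y_i|\le2$.

Take $\theta$ from Definition~\ref{def:round} and let
$\hat\theta=\lceil\theta\rceil$. These vectors are positive multiples of $(v,1)$
and $(\hat v,1)$, so
\[
  \phi(\ip{v}{X})+\tfrac12=\bP\bigl[\ip{\theta}{Y}>0\mid X\bigr],\qquad
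  \phi(\ip{\hat v}{X})+\tfrac12=\bP\bigl[\ip{\hat\theta}{Y}>0\mid X\bigr].
\]
The expectation in the lemma is therefore at most $\bP[B]$, where $B$ is the
event that exactly one of $\ip{\theta}{Y}$ and $\ip{\hat\theta}{Y}$ is positive.

Choose $j$ with $|\theta_j|=N$. This coordinate is an integer, so
$\hat\theta_j=\theta_j$. Condition on the $d$ variables $Y_i$ with $i\ne j$. The
two inner products are then affine functions of $Y_j$ with the same slope
$\pm N$, and they differ by at most $\sum_{i\ne j}|Y_i|$. The event $B$ forces
$Y_j$ to lie between their zeros, in an interval of length at most
$\frac1N\sum_{i\ne j}|Y_i|$. Hence
\[
  \bP[B]\le\frac1{2\sigma}\cdot\frac1N\sum_{i\ne j}\bE|Y_i|\le\frac{d}{\sigma N}.\qedhere
\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:network}}\label{app:network}

\begin{proof}
The run~\eqref{eq:run} evaluates each neuron $T$ times. Number these evaluations
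$1,\ldots,n$ by time step, then by layer, then by position in the layer. For
$0\le r\le n$, let run $r$ use the rounded weights in the first $r$ evaluations
and the original weights in the rest, and let $o_r$ be its final output. All runs
use the same noise. Thus $\bE o_0=h_W(U)$ and $\bE o_n=h_{\widehat W}(U)$.

Fix $r\in[n]$, and let $v\in\bR^{d_r}$ be the original weight vector of
evaluation $r$. Runs $r-1$ and $r$ agree before this evaluation, so it receives
the same input $X=x+z$ in both. Here $x\in[-1/2,1/2]^{d_r}$, and
$z\sim\cN(0,\sigma^2I_{d_r})$ is independent of $x$. The evaluation produces
$s=\phi(\ip{v}{X})$ in run $r-1$ and $\hat s=\phi(\ip{\hat v}{X})$ in run $r$.
We claim that
\begin{equation}\label{eq:step}
  |\bE o_{r-1}-\bE o_r|\le\frac{\bE|s-\hat s|}{\sigma}\le\frac{d_r}{\sigma^2N}.
\end{equation}
The second inequality is Lemma~\ref{lem:neuron}, applied conditionally on $x$.
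The first is immediate if the value produced is never used, or if it is the final
output (as $\sigma<1$). Otherwise, by~\eqref{eq:run}, the rest of the run sees
this value only through its sum with one noise coordinate $\xi$, which appears
nowhere else. Condition on all the noise except $\xi$. Then $s$ and $\hat s$ are
constants. Every other evaluation uses the same weights in both runs, so
$o_{r-1}=F(s+\xi)$ and $o_r=F(\hat s+\xi)$ for a single Borel function
$F:\bR\to[-1/2,1/2]$. Applying Lemma~\ref{lem:shift} and averaging over the
conditioning gives the first inequality.

Summing~\eqref{eq:step} over $r$ proves the lemma, because $\sum_r d_r=wT$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
Let $\cC\subseteq\cH_w$ be the set of all functions $h_{\widehat W}$. A network
has $p_1+\cdots+p_k\le w$ neurons. Its architecture $(p_1,\ldots,p_k)$ is
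determined by its set of partial sums, which is a subset of $[w]$. Given the
architecture, a rounded network is specified by $w$ numerators and at most $w$
denominators. Hence
\[
  |\cC|\le2^w(2N+1)^wN^w\le(6N^2)^w .
\]
Let $S$ consist of $m$ i.i.d.\ examples, where $m$ is at least the right side
of~\eqref{eq:main}. By Lemma~\ref{lem:hoeffding} and a union bound, except with
probability at most $2|\cC|e^{-m\epsilon^2/8}\le\delta$ we have
\begin{equation}\label{eq:uc}
  |R_S(c)-R_\cD(c)|\le\epsilon/4\qquad\text{for all }c\in\cC.
\end{equation}
By Lemma~\ref{lem:network} and the choice of $N$, each $f\in\cH_w$ is uniformly
within $\gamma\epsilon/6$ of some $\hat f\in\cC$. The losses of $f$ and $\hat f$
then differ by at most $\epsilon/6$ on every example.

Let the learner return any $h\in\cH_w$ with $R_S(h)\le\min_{c\in\cC}R_S(c)$. An
empirical minimizer over the finite set $\cC$ qualifies, as does any empirical
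minimizer over $\cH_w$. When~\eqref{eq:uc} holds, every $f\in\cH_w$ satisfies
\[
  R_\cD(h)\le R_S(\hat h)+\frac\epsilon6+\frac\epsilon4
  \le R_S(h)+\frac\epsilon3+\frac\epsilon4
  \le R_S(\hat f)+\frac\epsilon3+\frac\epsilon4
  \le R_\cD(f)+\epsilon .
\]
This proves~\eqref{eq:main}. The asymptotic form follows from
$N\le1+\frac6\gamma\left(\frac{wT}{\epsilon\sigma}\right)^2$.
\end{proof}

\begin{remark}
The total variation cover for noisy RNNs of \citet{pour2023} was not needed, but
it follows from the same argument. In the proof of Lemma~\ref{lem:network},
replace $o_r$ by $\mathbf 1\{o_r+\xi'\in A\}-\frac12$, where $A$ is a Borel set
and $\xi'\sim\cN(0,\sigma^2)$ is fresh noise. The evaluation that produces the
final output is now also handled by Lemma~\ref{lem:shift}. Thus, on every
$U\in\cU$, the noisy final outputs of $W$ and $\widehat W$ are within
$wT/(\sigma^2N)$ in total variation distance.
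\end{remark}

\end{document}
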